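\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\Prob}{\mathbb{P}}
\DeclareMathOperator{\Expect}{\mathbb{E}}
\newcommand{\II}{\boldsymbol{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\dd}{\,\mathrm{d}}

\title{A short proof of the universality of split\\ and cross-conformal predictive systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Split and cross-conformal predictive systems turn conformity scores
  into a distribution function for the label of a test object.
  Both classes are known to be universal:
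  each has a member that learns the conditional distribution of the label
  under every IID data source.
  The known proof appeals to the corresponding theorem for full conformal prediction.
  This note gives a short direct proof,
  which couples the calibration scores with independent uniform random variables.
  One inequality covers both classes and any number of folds, including leave-one-out.
  The proof works on every object space on which the theorem is true.
\end{abstract}

\section{Introduction}

A predictive distribution is expected to be calibrated
and, given enough data, close to the true conditional distribution of the label.
Vovk \cite[Theorem~31]{V} showed that full conformal prediction achieves both goals
under every data-generating distribution, provided the object space is standard Borel.
Vovk, Petej, Nouretdinov, Manokhin, and Gammerman \cite{VPNMG} studied two cheaper methods,
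split conformal predictive systems (SCPS) and cross-conformal predictive systems (CCPS).
Their main theorem, \cite[Theorem~3]{VPNMG},
says that these classes are also universal when conformity measures may be randomized.

Their proof, the only one we know of, is indirect.
In \cite{V} universality is established for Mondrian predictive systems
and then for full conformal ones.
In \cite{VPNMG} the adaptation of the latter proof to SCPS is left to the reader,
and CCPS with a fixed number of folds are handled by averaging SCPS.

The aim of this note is to replace that chain by one elementary argument.
We score an observation by its relative rank among the training observations
in its cell of a finite partition.
The population rank in the same cell is exactly uniform and does not involve the training data,
and a variance bound shows that the two ranks are close.
Therefore, the predictive distribution function at $y$
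is nearly the fraction of independent uniform variables that fall below $F(y\mid x)$,
the true conditional distribution function.
We need no uniform law of large numbers, no lower bound on the number of observations in a cell,
no embedding of the object space into $\R$, and no separate argument for CCPS.

The ingredients are not new.
Histogram conformity measures with random tie-breaking,
and the use of martingale convergence in this problem, come from \cite{V}.
The calculation with exactly uniform scores is in \cite[Section~5]{VPTG},
where $F$ is known, continuous, and strictly increasing in $y$.
Estimated ranks are compared with true conditional ranks,
under consistency assumptions on the estimator, in \cite{CWZ} and \cite{ISS}.
What frees us from such assumptions is making the comparison at the level of cells
(see Remark~\ref{rem:cells}).

Section~\ref{sec:systems} recalls the definitions,
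and Section~\ref{sec:histogram} introduces the conformity measure.
The theorem is proved in Section~\ref{sec:univ}.
It is stated in \cite{VPNMG} with no explicit condition on the object space,
but some condition is needed;
Section~\ref{sec:spaces}, which is not used in the proof, shows that ours is the weakest possible.
Section~\ref{sec:conclusion} concludes.

\section{Split and cross-conformal predictive systems}
\label{sec:systems}

Objects belong to a nonempty measurable space $\X$, and labels are real.
Let $P$ be a probability measure on $\X\times\R$, let $\mu$ be its marginal on $\X$,
and let $U$ be the uniform distribution on $[0,1]$.
As in \cite{V}, randomization means attaching a random number to each observation.
Thus
\[
  z_i=(x_i,y_i,\theta_i)\sim P\times U,\quad i=0,1,2,\dots,
  \qquad\text{and}\qquad
  \tau\sim U
\]
are all independent.
The training sequence is $z_1,\dots,z_n$.
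The test observation is $z_0$ rather than $z_{n+1}$, so that it is the same for all $n$.

A \emph{(randomized) split conformity measure} is a family of measurable functions
$A(z_1,\dots,z_m,z)\in[-\infty,\infty]$, $m\ge1$, where $z=(x,y,\theta)$.
It is \emph{isotonic} if it is nondecreasing in $y$,
\emph{balanced} if the convex hull of its values as $y$ varies is the same for all $(x,\theta)$,
and a \emph{cross-conformity measure} if it is symmetric in $z_1,\dots,z_m$.
Numbers will be compared by means of
\[
  h_t(a,b):=\II_{\{a<b\}}+t\,\II_{\{a=b\}},
  \qquad t\in[0,1],
\]
which is nondecreasing in $b$ and in $t$.

Both kinds of predictive systems are given by one formula.
Take a nonempty set $I\subseteq\{1,\dots,n\}$ of calibration indices
and, for each $i\in I$, a nonempty set $T_i\subseteq\{1,\dots,n\}\setminus\{i\}$.
Writing $z_T$ for $(z_j)_{j\in T}$, put
\[
  \alpha_i:=A(z_{T_i},z_i),
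  \qquad
  \alpha_i^y:=A(z_{T_i},(x_0,y,\theta_0)),
\]
and define the predictive distribution function by
\begin{equation}\label{eq:Q}
  Q_n(y):=\frac{1}{|I|+1}\Bigl(\tau+\sum_{i\in I}h_\tau(\alpha_i,\alpha_i^y)\Bigr).
\end{equation}

\begin{definition}
  The system \eqref{eq:Q} is an \emph{SCPS}
  if $I=\{m+1,\dots,n\}$ and all $T_i=\{1,\dots,m\}$ for some $m=m_n$,
  and the following two requirements hold.
  \begin{itemize}
  \item[R1]
    $Q_n(y)$ is nondecreasing in $y$ and in $\tau$.
    For $\tau=0$ it tends to $0$ as $y\to-\infty$,
    and for $\tau=1$ it tends to $1$ as $y\to\infty$.
  \item[R2]
    $Q_n(y_0)\sim U$ for every $P$.
  \end{itemize}
  It is a \emph{CCPS} if $A$ is a balanced isotonic cross-conformity measure,
  $I=\{1,\dots,n\}$ is divided into $K\in\{2,\dots,n\}$ folds whose sizes differ by at most one,
  and $T_i$ is the complement of the fold containing $i$.
\end{definition}

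In \cite{VPNMG} the folds are drawn at random, independently of everything else.
Since the observations are IID, we lose nothing by regarding the folds as fixed.

\section{Histogram conformity measure}
\label{sec:histogram}

\begin{definition}\label{def:ecg}
  The space $\X$ is \emph{essentially countably generated}
  if it has measurable subsets $B_1,B_2,\dots$ such that,
  under every probability measure on $\X$,
  every measurable set differs by a null set from a set in $\G:=\sigma(B_1,B_2,\dots)$.
\end{definition}

All countably generated spaces qualify,
in particular standard Borel spaces and separable metric spaces.
In this section and the next we fix such $B_1,B_2,\dots$\,.

Let $\Pi_m$ be the partition of $\X$ generated by the $B_k$ with $k\le\log_8m$.
These partitions are nested, together they generate $\G$, and $|\Pi_m|\le m^{1/3}$.
For $z=(x,y,\theta)$, let $C$ be the cell of $\Pi_m$ containing $x$, and set
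\begin{equation}\label{eq:A}
  A(z_1,\dots,z_m,z):=\frac SN,
  \quad
  S:=\sum_{j=1}^m\II_{\{x_j\in C\}}h_\theta(y_j,y),
  \quad
  N:=\sum_{j=1}^m\II_{\{x_j\in C\}},
\end{equation}
with $A:=h_\theta(0,y)$ if $N=0$.
The population version of this score is
\[
  V_m(z):=\int h_\theta(a,y)\,\nu_C(\mathrm{d}a),
\]
where $\nu_C$ is the distribution of $y_1$ given $x_1\in C$ (arbitrary if $\mu(C)=0$).

The first lemma is the classical randomized probability integral transform (see, e.g., \cite{R}).

\begin{lemma}\label{lem:PIT}
  If $\nu$ is a probability measure on $\R$ and $(\eta,\theta)\sim\nu\times U$,
  then $u:=\int h_\theta(a,\eta)\,\nu(\mathrm{d}a)\sim U$.
  In particular, $V_m(z_i)\sim U$ for all $m$ and $i$.
\end{lemma}

\begin{proof}
  Given $(\eta,\theta)$, an independent copy of this pair
  precedes it lexicographically with probability $u$.
  So $\Expect u^k$ is the probability that a specified one of $k+1$ IID,
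  almost surely distinct, pairs is the largest, which is $1/(k+1)$.
  These are the moments of $U$, and moments determine a distribution on $[0,1]$.
  For the last claim, condition on the cell containing $x_i$.
\end{proof}

The function \eqref{eq:A} is symmetric in $z_1,\dots,z_m$ and nondecreasing in $y$;
it equals $0$ for all sufficiently small $y$ and $1$ for all sufficiently large $y$.
Hence it defines a CCPS, and R1 holds in the split case.
R2 holds for the usual reason:
the $n-m$ calibration scores and the score of $z_0$ are exchangeable,
so, given their empirical distribution $\nu$, the score of $z_0$ has distribution $\nu$,
and Lemma~\ref{lem:PIT} with $\tau$ in place of $\theta$ gives $Q_n(y_0)\sim U$.
Thus \eqref{eq:A} also defines an SCPS.

The second lemma replaces a random denominator by its mean,
a standard device for partitioning estimates (see, e.g., \cite{GKKW}).
We use the following consequence of the bound $1/4$ on the variance of a $[0,1]$-valued variable:
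the average $\bar\xi$ of $k$ IID such variables satisfies
\begin{equation}\label{eq:var}
  \Expect|\bar\xi-\Expect\bar\xi|\le\frac{1}{2\sqrt k}.
\end{equation}

\begin{lemma}\label{lem:close}
  If a random triple $z=(x,y,\theta)$ is independent of $z_1,\dots,z_m$ and $x\sim\mu$, then
  $\Expect|A(z_1,\dots,z_m,z)-V_m(z)|\le m^{-1/6}$.
\end{lemma}

\begin{proof}
  Condition on $z$ and put $p:=\mu(C)$, which is almost surely positive.
  Since $AN=S$, even when $N=0$,
  \[
    p\,(A-V_m(z))=A\,(p-N/m)+(S/m-pV_m(z)).
  \]
  Here $0\le A\le1$, and the averages $N/m$ and $S/m$ have means $p$ and $pV_m(z)$.
  By \eqref{eq:var}, the conditional mean of $|A-V_m(z)|$ is at most $1/(p\sqrt m)$.
  Averaging over $z$ gives at most $|\Pi_m|/\sqrt m\le m^{-1/6}$.
\end{proof}

\section{Universal consistency}
\label{sec:univ}

Let $F(\cdot\mid x)$ be a regular conditional distribution function of the label given the object.
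It exists for any $\X$ because the labels are real \cite[Theorem~10.2.2]{D}.

\begin{definition}[\cite{V,VPNMG}]
  A predictive system is \emph{universally consistent}
  if, for every $P$ and every bounded continuous $f:\R\to\R$,
  \begin{equation}\label{eq:goal}
    \int f\dd Q_n\to\int f\dd F(\cdot\mid x_0)=\Expect(f(y_0)\mid x_0)
  \end{equation}
  in probability as $n\to\infty$.
  The first integral is over the measure giving mass $Q_n(b+)-Q_n(a+)$ to each interval $(a,b]$.
  A class with a universally consistent member is \emph{universal}.
\end{definition}

We will use two textbook facts.
\begin{itemize}
\item
  L\'evy's theorem \cite[Section~14.2]{W}:
  if $\sigma$-algebras $\G_m$ increase and generate $\G$, and $\phi$ is integrable,
  then $\Expect(\phi\mid\G_m)\to\Expect(\phi\mid\G)$ in $L^1$.
\item
  The Helly--Bray theorem \cite[Section~11]{L}:
  if nondecreasing functions $G_n:\R\to[0,1]$ converge on a dense set
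  to the distribution function $G$ of a probability measure on $\R$,
  then $\int f\dd G_n\to\int f\dd G$ for all bounded continuous $f$.
\end{itemize}

\begin{theorem}\label{thm:main}
  Let $\X$ be essentially countably generated (for example, standard Borel).
  Then the class of SCPS and the class of CCPS are universal.
  Namely, the SCPS based on \eqref{eq:A} is universally consistent
  whenever $m\to\infty$ and $n-m\to\infty$,
  and so is the CCPS based on \eqref{eq:A} with any numbers of folds $K=K_n\in\{2,\dots,n\}$.
\end{theorem}

\begin{proof}
  In both cases $|I|\to\infty$ and $\min_i|T_i|\to\infty$
  (for the CCPS, $|T_i|\ge\lfloor n/2\rfloor$).
  Fix $P$ and a number $y$ with $\Prob(y_0=y)=0$, and put $v:=F(y\mid x_0)$.
  We first show that $Q_n(y)\to v$ in $L^1$.

  As $y$ is not an atom, $V_m(x_0,y,\theta_0)$ is almost surely
  the $\mu$-average of $F(y\mid\cdot)$ over the cell of $\Pi_m$ containing $x_0$.
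  By Definition~\ref{def:ecg}, $F(y\mid\cdot)$ agrees $\mu$-almost everywhere with a $\G$-measurable function.
  L\'evy's theorem therefore gives
  \[
    \delta_m:=2m^{-1/6}+\Expect|V_m(x_0,y,\theta_0)-v|\to0.
  \]

  For $i\in I$, put $u_i:=V_{|T_i|}(z_i)$.
  This is a function of $z_i$ alone,
  so the $u_i$ are independent of each other and of $v$;
  by Lemma~\ref{lem:PIT} they are uniform.
  Since $i\notin T_i$, Lemma~\ref{lem:close} applies to both $z_i$ and $(x_0,y,\theta_0)$,
  and shows that
  \[
    D_i:=|\alpha_i-u_i|+|\alpha_i^y-v|
  \]
  has mean at most $\delta:=\delta_{|T_i|}$.
  If $|u_i-v|>D_i$, then $\alpha_i-\alpha_i^y$ has the same nonzero sign as $u_i-v$.
  Hence, by the uniformity of $u_i$ and Markov's inequality,
  \[
    \Prob\bigl(h_\tau(\alpha_i,\alpha_i^y)\ne\II_{\{u_i<v\}}\bigr)
    \le
    \Prob\bigl(|u_i-v|\le\sqrt\delta\bigr)+\Prob\bigl(D_i>\sqrt\delta\bigr)
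    \le3\sqrt\delta.
  \]
  Now $Q_n(y)$ is within $1/(|I|+1)$ of the average of the $h_\tau(\alpha_i,\alpha_i^y)$,
  and, given $v$, the indicators $\II_{\{u_i<v\}}$ are IID with mean $v$.
  By \eqref{eq:var},
  \begin{equation}\label{eq:bound}
    \Expect|Q_n(y)-v|
    \le
    \frac{1}{|I|+1}+3\max_{i\in I}\sqrt{\delta_{|T_i|}}+\frac{1}{2\sqrt{|I|}}
    \to0.
  \end{equation}

  This holds for all but countably many $y$, and so on a countable dense set.
  By diagonalization, every subsequence has a further subsequence along which,
  almost surely, $Q_n\to F(\cdot\mid x_0)$ on that set.
  Along it \eqref{eq:goal} holds almost surely, by the Helly--Bray theorem.
  Hence \eqref{eq:goal} holds in probability along the whole sequence.
\end{proof}

\begin{remark}\label{rem:cells}
  The true conditional rank could not play the role of $V_m$.
  Let $\X=[0,1]$, $\mu=U$, and $y_i=x_i$,
  and let $B_k$ consist of the numbers whose $k$th binary digit is $1$.
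  The randomized rank of $y_i$ under $F(\cdot\mid x_i)$ is $\theta_i$.
  But $\alpha_i$ is close to $u_i$, the relative position of $x_i$ in its dyadic cell,
  which is independent of $\theta_i$.
\end{remark}

\section{Arbitrary object spaces}
\label{sec:spaces}

In this section we check that Theorem~\ref{thm:main} covers all object spaces that can be covered.
Related obstructions to universal consistency in classification
were found by Hanneke et al.\ \cite{HKSW} and Pestov \cite{P}.

\begin{proposition}
  If some SCPS or CCPS on $\X$ is universally consistent,
  then $\X$ is essentially countably generated.
\end{proposition}

\begin{proof}
  Each set in a product $\sigma$-algebra
  lies in the $\sigma$-algebra generated by countably many measurable rectangles.
  So the countably many functions making up the conformity measure
  remain measurable when the $\sigma$-algebra of $\X$
  is replaced by a suitable $\G=\sigma(B_1,B_2,\dots)$.

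  Given a probability measure $\mu$ on $\X$ and a measurable set $B$,
  let $P$ be the distribution of $(x,\II_B(x))$ for $x\sim\mu$,
  and let $f(y):=\max(0,\min(y,1))$.
  Integrating $\int f\dd Q_n$ over all random variables other than $x_0$
  gives $g_n(x_0)$, where $g_n$ is $\G$-measurable by Fubini's theorem.
  By \eqref{eq:goal} and boundedness, $g_n\to\II_B$ in $L^1(\mu)$,
  and so almost everywhere along a subsequence $n_k$.
  Thus $B$ differs by a null set from $\{\limsup_kg_{n_k}>1/2\}\in\G$.
\end{proof}

\begin{example}
  Let $\X=\{0,1\}^J$ with the product $\sigma$-algebra, where $J$ is uncountable.
  Any measurable sets $B_1,B_2,\dots$ depend on only countably many coordinates.
  Under fair coin tossing, the event that a given other coordinate is $1$
  has probability $1/2$ and is independent of $\G$,
  so it is not almost surely equal to a set in $\G$.
  Neither class is universal on this space.
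\end{example}

\section{Conclusion}
\label{sec:conclusion}

The universality of SCPS and CCPS follows from the single inequality \eqref{eq:bound},
which only requires many calibration observations,
each scored against many observations other than itself.
The distribution $P$ enters the bound solely through the error
of approximating $F(y\mid\cdot)$ by its cell averages.
We have not tried to optimize the exponents.
A natural direction of further research is to find the best rates under smoothness assumptions,
and to extend the coupling to data-dependent partitions.

\begin{thebibliography}{10}

\bibitem{CWZ}
Victor Chernozhukov, Kaspar W\"uthrich, and Yinchu Zhu.
\newblock Distributional conformal prediction.
\newblock {\em Proceedings of the National Academy of Sciences}, 118(48), 2021.
\newblock arXiv:1909.07889.

\bibitem{D}
Richard~M. Dudley.
\newblock {\em Real Analysis and Probability}.
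\newblock Cambridge University Press, Cambridge, 2002.

\bibitem{GKKW}
L\'aszl\'o Gy\"orfi, Michael Kohler, Adam Krzy\.zak, and Harro Walk.
\newblock {\em A Distribution-Free Theory of Nonparametric Regression}.
\newblock Springer, New York, 2002.

\bibitem{HKSW}
Steve Hanneke, Aryeh Kontorovich, Sivan Sabato, and Roi Weiss.
\newblock Universal {B}ayes consistency in metric spaces.
\newblock arXiv:1906.09855, 2019.

\bibitem{ISS}
Rafael Izbicki, Gilson~T. Shimizu, and Rafael~B. Stern.
\newblock Flexible distribution-free conditional predictive bands using density estimators.
\newblock arXiv:1910.05575, 2019.

\bibitem{L}
Michel Lo\`eve.
\newblock {\em Probability Theory I}.
\newblock Springer, New York, fourth edition, 1977.

\bibitem{P}
Vladimir~G. Pestov.
\newblock A learning problem whose consistency is equivalent to the non-existence of real-valued measurable cardinals.
\newblock arXiv:2005.01886, 2020.

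\bibitem{R}
Ludger R\"uschendorf.
\newblock On the distributional transform, {S}klar's theorem, and the empirical copula process.
\newblock {\em Journal of Statistical Planning and Inference}, 139:3921--3927, 2009.

\bibitem{V}
Vladimir Vovk.
\newblock Universally consistent conformal predictive distributions.
\newblock {\em Proceedings of Machine Learning Research}, 105:105--122, 2019.
\newblock See also arXiv:1708.01902. Theorem number as cited in \cite{VPNMG}.

\bibitem{VPNMG}
Vladimir Vovk, Ivan Petej, Ilia Nouretdinov, Valery Manokhin, and Alex Gammerman.
\newblock Computationally efficient versions of conformal predictive distributions.
\newblock arXiv:1911.00941, 2019.

\bibitem{VPTG}
Vladimir Vovk, Ivan Petej, Paolo Toccaceli, and Alex Gammerman.
\newblock Conformal calibrators.
\newblock arXiv:1902.06579, 2019.

\bibitem{W}
David Williams.
\newblock {\em Probability with Martingales}.
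\newblock Cambridge University Press, Cambridge, 1991.

\end{thebibliography}
\end{document}
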